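# Necessity of Linear Internal Models for Robust Frequency-Selective Regulation of Smooth Nonlinear Systems under Quasi-Periodic Exosignals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear internal model is known to remove prescribed Fourier–Bohr coefficients from the steady-state error of a nonlinear plant. This paper proves a converse. We consider smooth, time-invariant, finite-dimensional plants and regulators with an exponentially stable steady state and a full-rank error map. The exosignal is quasi-periodic but not periodic. Robustness refers to small distortions of the exosignal channel, which enters every plant equation. For an open dense set of such plants, we prove that every regulator that robustly cancels the prescribed coefficients contains an exactly linear internal model driven by the error. This holds in local coordinates on the manifold of the regulator's steady states, up to a constant bias in the integrators. The model is global and unbiased if the loop is analytic and globally convergent and the regulator is accessible. In particular, cancelling the mean and $s$ frequencies in $p$ channels takes at least $p(2s+1)$ states. We also prove that, near a generic plant, all robust identities among finitely many error coefficients come from linear constraints of this kind. Examples show that the necessity theorem fails for periodic exosignals, and that its local form needs both the manifold and the bias.

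## I. Introduction

The internal model principle is the basic structural result of output regulation. For linear systems it has two halves [2], [3]. A stabilizing controller regulates robustly if it contains $p$ copies of the exosystem modes, driven by the $p$ error channels. Conversely, every robust controller must read the error from its measurements and must contain these copies. The second half tells the designer that there is no other mechanism to look for. A complete nonlinear counterpart is described as an open problem in [4].

The classical nonlinear necessary conditions concern the objective $e(t)\to0$ [5]–[7]. They show that the loop can reproduce the exosignal, or the error-zeroing input, while the error is zero. They do not determine how the error drives the controller, and they cannot imply linearity. For example, $\dot\xi=e+e^3$ robustly rejects constants in a stable loop, but it is not a linear integrator in any coordinate. The objective itself is also fragile. Bin, Astolfi and Marconi showed that finite-dimensional regulators cannot in general achieve it under unstructured perturbations [4].

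Cancellation of selected spectral lines does survive such perturbations. Linear oscillators driven by the error remove their own frequencies from any bounded steady state [4], [8], [9]. Data-driven designs were given for periodic exosignals in [10], and for almost periodic exosignals by Li, Liu, Wang and Xie [1]. These are all sufficiency results. They leave open whether a nonlinear regulator could cancel the same lines by another mechanism or with fewer states. They also leave open whether it could robustly enforce other spectral relations, such as a fixed harmonic amplitude.

This paper answers these questions for smooth, exponentially stable loops driven by at least two rationally independent frequencies. The starting point is [1, Lemma 3], which deduces cancellation from the boundedness of a linear internal model. We reverse this implication. The nonperiodic setting of [1] is essential, because the converse is false for periodic exosignals.

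The proof uses the adjoint equation to define a one-form on the space of plant perturbations. Its exterior derivative has constant norm on the exosystem torus, yet its value at a point depends only on the perturbation along the orbit of that point. A torus of dimension at least two has disjoint orbits, so the exterior derivative vanishes. A primitive of the one-form is then the state of the internal model. The conclusion is analogous to Livšic's theorem [11] and to the existence of storage functions for lossless systems [12]. Those results test closed trajectories, whereas here the exosystem has none.

The paper makes three contributions, all under Assumptions 1 and 2 below.

- Robust cancellation forces error feedback and a linear internal model, possibly with biased integrators. This holds locally, for generic plants, on the manifold of steady states (Theorem 1). It holds globally for analytic, globally convergent loops with an accessible regulator (Corollary 1).
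- Near a generic plant, the only robust identities among finitely many Fourier–Bohr coefficients are consequences of linear constraints on individual frequencies (Theorem 2).
- A regulator with $n_c$ states cancels at most $n_c$ scalar coefficients for a generic plant. Hence no such regulator robustly produces a spectral gap (Corollary 2).

Section II states the problem, and Section III proves the results. Section IV gives two examples that delimit Theorem 1. Section V concludes.

*Notation.* Smooth means $C^\infty$. The torus $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$ carries its normalized measure, and $C^r$ is the Banach space of $C^r$ functions on it. For $\omega\in\mathbb R^d$, $\partial_\omega$ is the derivative along $\omega$, and $C^1_\omega$ is the Banach space of continuous functions with continuous $\partial_\omega$-derivative. Translation is written $(T_\vartheta w)(\theta)=w(\theta+\vartheta)$. The derivative with respect to $w$ in the direction $a$ is $\delta_a$. The constant $K$ may change from line to line.

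## II. Preliminaries and Problem Formulation

We first describe the exosignals and then define robustness.

### A. Quasi-Periodic Functions

Let $\dot v=Sv$, where $S$ is semisimple with imaginary eigenvalues, as in [1]. The closure of an orbit is an embedded torus. On it, the motion is $\dot\theta=\omega$, where $\theta\in\mathbb T^d$ and $\omega$ has rationally independent entries. The signal $v$ is neither constant nor periodic exactly when $d\ge2$.

**Assumption 1.** The entries of $\omega\in\mathbb R^d$ are rationally independent, and $d\ge2$.

Under this assumption, each orbit $t\mapsto\theta+\omega t$ is injective and has measure zero, and each half-orbit is dense. For a continuous function $e$ on $\mathbb T^d$, set
$$
\hat e(k)=\int_{\mathbb T^d}e^{-ik\cdot\theta}e(\theta)\,d\theta,\qquad k\in\mathbb Z^d .
$$
The signal $e(\theta_0+\omega t)$ has Fourier–Bohr coefficient $e^{ik\cdot\theta_0}\hat e(k)$ at the frequency $k\cdot\omega$. All its other coefficients vanish.

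We use the implicit function theorem, the Poincaré lemma and the rank theorem in Banach spaces [13]. The last is needed in the following form. A smooth map from an open subset of a Banach space to $\mathbb R^N$, with derivative of constant rank $\rho$, is in suitable local charts the projection $(s,s')\mapsto(s,0)$ with $s\in\mathbb R^\rho$.

### B. Problem Formulation

Consider the plant
$$
\dot x=f(x,u,w_2)+w_1,\qquad y=g(x,w_2),\qquad e=h(x,w_2), \tag{1}
$$
with state $x\in\mathbb R^n$, measurement $y$ and error $e\in\mathbb R^p$. The exosystem acts through the *waveform* $w=(w_1,w_2):\mathbb T^d\to\mathbb R^q$, evaluated at $\theta(t)$. The regulator is any system
$$
\dot\xi=\phi(\xi,y),\qquad u=\kappa(\xi,y),\qquad \xi\in\mathbb R^{n_c}. \tag{2}
$$
The maps $f,g,h,\phi,\kappa$ are smooth. The setting of [1], with a smooth dictionary, is the case $f=AF(x)+Bu$, $h=CF(x)+w_2$, $y=(x,e)$ and $w=(Ev,Hv)$.

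With $X=(x,\xi)\in\mathbb R^N$, write the closed loop as $\dot X=\mathcal F(X,w)$, $e=\mathcal H(X,w)$. A *steady state* is a solution $X\in C^1_\omega$ of
$$
\partial_\omega X=\mathcal F(X,w). \tag{3}
$$
Let $A=\mathcal F_X$, $B=\mathcal F_w$, $C=\mathcal H_X$ and $D=\mathcal H_w$ now denote the Jacobians along a steady state. Let $\Psi_\theta(t,\tau)$ be the transition matrix of $A(\theta+\omega t)$.

**Assumption 2.** For a smooth nominal waveform $w^0$, there is a steady state along which $\partial h/\partial(x,w_2)$ has rank $p$ and, for some $K,\alpha>0$,
$$
\|\Psi_\theta(t,\tau)\|\le Ke^{-\alpha(t-\tau)},\qquad t\ge\tau,\quad\theta\in\mathbb T^d. \tag{4}
$$

Condition (4) holds, in particular, when the steady state lies in a contraction region such as the one certified in [1].

**Lemma 1.** *There are an open ball $\mathcal W_0\subset C^0$ about $w^0$ and a smooth map $w\mapsto X_w=(x_w,\xi_w)$ from $\mathcal W_0$ to $C^1_\omega$ that continues the nominal steady state. The rank condition and (4) hold along every $X_w$, with common constants. For each $\bar w\in\mathcal W_0$,*
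$$
X_{T_\vartheta w}=T_\vartheta X_w\quad\text{for all }(w,\vartheta)\text{ near }(\bar w,0). \tag{5}
$$

*Proof.* The map $(X,w)\mapsto\partial_\omega X-\mathcal F(X,w)$ is smooth from $C^1_\omega\times C^0$ to $C^0$. By (4), its derivative $\partial_\omega-A$ in $X$ is an isomorphism, with inverse
$$
G\mapsto\int_{-\infty}^0\Psi_\theta(0,t)\,G(\theta+\omega t)\,dt. \tag{6}
$$
The implicit function theorem gives $X_w$ and its local uniqueness. On a small ball, the rank condition persists by continuity. Estimate (4) persists, with a smaller $\alpha$, by Gronwall's inequality. Translations are strongly continuous isometries and preserve (3), so local uniqueness gives (5). ∎

Write $e_w=\mathcal H(X_w,w)$. Fix an integer $r\ge1$, and let $\mathcal W\subset\mathcal W_0$ be any open ball of $C^r$.

Choose $k_0=0$ and $k_1,\dots,k_s\in\mathbb Z^d$, and set $\sigma_j=k_j\cdot\omega$. The frequencies $\sigma_1,\dots,\sigma_s$ are taken distinct and positive. For each $j$, choose $\Gamma_j\in\mathbb C^{p_j\times p}$ of full row rank $p_j\ge0$, with $\Gamma_0$ real.

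**Definition 1.** The regulator is *robust on $\mathcal W$* if
$$
\Gamma_j\hat e_w(k_j)=0,\qquad j=0,\dots,s,\quad w\in\mathcal W. \tag{7}
$$

Only the waveform is perturbed. The ball may be arbitrarily small, and $r$ may be arbitrarily large. For the plant of [1], the perturbation adds small nonlinear terms $\Delta(v)$ to $Ev$ and $Hv$. Robustness to all $C^r$-small perturbations of the plant equations therefore implies (7).

The linear internal model associated with (7) is
$$
\dot z_j=i\sigma_jz_j+\Gamma_je,\qquad z_0\in\mathbb R^{p_0},\quad z_j\in\mathbb C^{p_j}\ \ (j\ge1).
$$
In real coordinates we write it as
$$
\dot z=\Phi z+\Gamma e,\qquad z\in\mathbb R^{n_z},\quad n_z=p_0+2(p_1+\dots+p_s). \tag{8}
$$
The matrix $\Phi$ is skew-symmetric, and $(\Phi,\Gamma)$ is controllable by the Hautus test. If every $\Gamma_j=I_p$, then (8) is linearly equivalent to the $p$-copy model of [1], and $n_z=p(2s+1)$.

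**Problem 1.** Determine whether every robust regulator contains (8), and which other identities among finitely many coefficients $\hat e_w(k)$ can hold robustly.

## III. Structure and Limits of Robust Regulators

Assumptions 1 and 2 hold throughout this section. We first study how the steady state depends on $w$. We then construct the internal model and classify the robust spectral identities.

### A. Sensitivity of the Steady State

The following seminorm measures a perturbation along a single orbit:
$$
|a|_\theta=\sup_{t\in\mathbb R}e^{-\alpha|t|/2}\|a(\theta+\omega t)\|.
$$
It satisfies $|a|_{\theta+\omega t}\le e^{\alpha|t|/2}|a|_\theta$.

**Lemma 2.** *For $k\in\mathbb Z^d$ and $w\in\mathcal W_0$, the equation*
$$
\partial_\omega P+PA-i(k\cdot\omega)P=C \tag{9}
$$
*has a unique solution $P^k\in C^1_\omega$, which depends smoothly on $w$. With $R^k=D-P^kB$, we have*
$$
(\partial_\omega-ik\cdot\omega)(P^k\delta_aX)=\delta_ae-R^ka, \tag{10}
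$$
$$
\delta_a\hat e(k)=\int_{\mathbb T^d}e^{-ik\cdot\theta}R^k(\theta)a(\theta)\,d\theta, \tag{11}
$$
$$
\|\delta_aX(\theta)\|+\|\delta_aP^k(\theta)\|+\|\delta_aR^k(\theta)\|\le K|a|_\theta, \tag{12}
$$
*where $K$ is independent of $a$ and $\theta$.*

*Proof.* By (4), the left side of (9) defines an isomorphism $C^1_\omega\to C^0$ with inverse
$$
G\mapsto-\int_0^\infty e^{-i(k\cdot\omega)t}\,G(\theta+\omega t)\Psi_\theta(t,0)\,dt. \tag{13}
$$
This isomorphism depends smoothly on $w$, and hence so does $P^k$.

Differentiating (3) gives $\partial_\omega\delta_aX=A\delta_aX+Ba$, and we also have $\delta_ae=C\delta_aX+Da$. Together with (9), these yield (10). Multiplying (10) by $e^{-ik\cdot\theta}$ turns its left side into a $\partial_\omega$-derivative, which has zero mean. This proves (11).

Formula (6) with $G=Ba$ gives $\|\delta_aX(\theta)\|\le K|a|_\theta$. By the chain rule, the same bound holds for $\delta_aA$, $\delta_aB$, $\delta_aC$ and $\delta_aD$. The derivative $\delta_aP^k$ is given by (13) with $G=\delta_aC-P^k\delta_aA$. Thus
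$$
\|\delta_aP^k(\theta)\|\le K\int_0^\infty e^{-\alpha t}e^{\alpha t/2}|a|_\theta\,dt .
$$
The bound for $\delta_aR^k$ follows from the product rule. ∎

The next lemma is the step that has no periodic counterpart, since a circle has only one orbit.

**Lemma 3.** *Let $\theta_0$ lie on none of the orbits of $\theta_1,\dots,\theta_m$. Suppose that a linear map $\ell$ on $C^r$ satisfies, for all $a$,*
$$
\|\ell(a)\|\le K|a|_{\theta_0}\quad\text{and}\quad\|\ell(a)\|\le K\max_{1\le l\le m}|a|_{\theta_l}.
$$
*Then $\ell=0$.*

*Proof.* For $T>0$, the compact segment $\theta_0+\omega[-T,T]$ is disjoint from the segments $\theta_l+\omega[-T,T]$, $l\ge1$. Choose a smooth $\beta:\mathbb T^d\to[0,1]$ equal to one on the first segment and to zero on the others. Apply the first bound to $(1-\beta)a$ and the second to $\beta a$. This gives
$$
\|\ell(a)\|\le2Ke^{-\alpha T/2}\|a\|_{C^0}.
$$
Let $T\to\infty$. ∎

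A regulator may have states that no perturbation excites. To account for them, define
$$
\mathcal T_w(\theta)=\{\delta_aX_w(\theta):a\in C^r\}\subset\mathbb R^N .
$$

**Lemma 4.** *The number $\rho(w)=\dim\mathcal T_w(\theta)$ does not depend on $\theta$. It is locally constant on an open dense subset of $\mathcal W$.*

*Proof.* Let a row vector $\eta$ annihilate $\mathcal T_w(\theta)$. Consider the finite vector measure $\eta\Psi_\theta(0,t)B(\theta+\omega t)\,dt$ on $t\le0$. By (6), its image under $t\mapsto\theta+\omega t$ annihilates $C^r$, and is therefore zero. This map is injective, so the measure itself vanishes. The reverse implication is immediate from (6). Hence
$$
\mathcal T_w(\theta)=\sum_{t\le0}\operatorname{im}\big(\Psi_\theta(0,t)B(\theta+\omega t)\big).
$$
It follows that $\Psi_\theta(t,0)\mathcal T_w(\theta)\subset\mathcal T_w(\theta+\omega t)$ for $t\ge0$. The dimension is thus nondecreasing along orbits.

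The dimension is also lower semicontinuous in $(w,\theta)$. For fixed $w$, it therefore attains its maximum on an open subset of $\mathbb T^d$. Every backward half-orbit meets this subset, so the dimension is maximal everywhere.

Finally, within any nonempty open subset of $\mathcal W$, the points where $\rho$ is largest form a nonempty open set. ∎

We call $w$ *regular* if $\rho$ is constant near $w$. Every $w$ with $\rho(w)=N$ is regular.

### B. Necessity of the Linear Internal Model

Below, $\nu=(\nu_1,\nu_2)\in\mathbb R^q$ denotes a value of the waveform. We call the regulator *accessible* if the vector fields $\phi(\cdot,g(x,\nu_2))$ and their Lie brackets span $\mathbb R^{n_c}$ at every point, whenever $(x,\nu_2)$ ranges over a nonempty open set. Accessibility is assumed only where stated.

**Theorem 1.** *Under Assumptions 1 and 2, let the regulator be robust on $\mathcal W$. Then there are a $C^1$ map $z:\mathcal W\times\mathbb R^d\to\mathbb R^{n_z}$ and a linear map $L:\mathbb R^d\to\ker\Phi$ with the following properties.*

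*i) The function $z(w,\theta)-L\theta$ is $2\pi$-periodic in each entry of $\theta$, and*
$$
\partial_\omega z=\Phi z+\Gamma e_w+L\omega. \tag{14}
$$

*ii) Let $\bar w$ be regular and $\bar\theta\in\mathbb R^d$. There are a submanifold $\mathcal N\subset\mathbb R^{n_c}$ and a smooth submersion $\zeta:\mathcal N\to\mathbb R^{n_z}$ such that*
$$
\xi_w(\theta)\in\mathcal N,\qquad z(w,\theta)=\zeta(\xi_w(\theta)) \tag{15}
$$
*for all $(w,\theta)$ near $(\bar w,\bar\theta)$. For all $(x,\nu_2)$ in a neighborhood $O$ of $(x_{\bar w}(\bar\theta),\bar w_2(\bar\theta))$, the field $\phi(\cdot,g(x,\nu_2))$ is tangent to $\mathcal N$, and*
$$
d\zeta(\xi)\,\phi(\xi,g(x,\nu_2))=\Phi\zeta(\xi)+\Gamma h(x,\nu_2)+L\omega,\qquad\xi\in\mathcal N. \tag{16}
$$

*iii) We have $n_c\ge n_z$, and on $O$ the signal $\Gamma e$ is a smooth function of $y$. If the regulator is accessible, then $\mathcal N$ is open.*

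*Conversely, i) implies robustness on $\mathcal W$.*

Since $\zeta$ is a submersion, it can be completed to local coordinates $(z,\chi)$ on $\mathcal N$. In these coordinates the regulator is
$$
\dot z=\Phi z+\Gamma e+L\omega,\qquad\dot\chi=\tilde\phi(z,\chi,y),\qquad u=\tilde\kappa(z,\chi,y).
$$
This is a linear internal model followed by a stabilizer. The bias $L\omega$ affects only the integrators.

*Proof.* The proof has five steps.

*Step 1: a closed one-form.* By (7) and (11), $\Gamma_jR^{k_j}\equiv0$ for every $w\in\mathcal W$. Stack the matrices $\Gamma_jP^{k_j}$, in real coordinates, into $\mathcal P_w(\theta)\in\mathbb R^{n_z\times N}$. Then (10) becomes
$$
(\partial_\omega-\Phi)(\mathcal P\,\delta_aX)=\Gamma\,\delta_ae,\qquad w\in\mathcal W. \tag{17}
$$
For $a,b\in C^r$, define
$$
\Omega(a,b)=\delta_a\mathcal P\,\delta_bX-\delta_b\mathcal P\,\delta_aX .
$$
Differentiate (17) in the direction $b$, exchange $a$ and $b$, and subtract. Second derivatives are symmetric, so $(\partial_\omega-\Phi)\Omega(a,b)=0$.

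Because $\Phi$ is skew-symmetric, $\|\Omega(a,b)(\theta)\|$ is constant along orbits. By continuity and density, it is constant on $\mathbb T^d$. Fix $b$, and take $\theta_0,\theta_1$ on different orbits. By (12),
$$
\|\Omega(a,b)(\theta_0)\|=\|\Omega(a,b)(\theta_1)\|\le K\min\{|a|_{\theta_0},|a|_{\theta_1}\}.
$$
Lemma 3 gives $\Omega=0$. Thus the one-form $a\mapsto\mathcal P\,\delta_aX$ is closed on $\mathcal W$.

*Step 2: its primitive.* Let $w^c$ be the center of $\mathcal W$, put $w^\tau=w^c+\tau(w-w^c)$, and define
$$
Y_w=\int_0^1\mathcal P_{w^\tau}\,\frac{d}{d\tau}X_{w^\tau}\,d\tau .
$$
This map is smooth from $\mathcal W_0$ to $C^1_\omega$. By the Poincaré lemma,
$$
\delta_aY_w=\mathcal P_w\,\delta_aX_w,\qquad w\in\mathcal W, \tag{18}
$$
for all $a\in C^r$. By density, (18) also holds for all $a\in C^0$.

The map $(w,\vartheta)\mapsto T_\vartheta w$ on $C^r\times\mathbb R^d$ is continuous into $C^r$ and is $C^1$ into $C^0$. By (5), $(w,\theta)\mapsto X_w(\theta)$ is therefore $C^1$. By uniqueness in (9), $\mathcal P$ also has the equivariance (5). Consequently, near any $(\bar w,\bar\theta)\in\mathcal W\times\mathbb R^d$, the function
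$$
(w,\theta)\mapsto Y_{T_{\theta-\bar\theta}w}(\bar\theta) \tag{19}
$$
is $C^1$. Its differential in both variables is $\mathcal P_w(\theta)\,d[X_w(\theta)]$.

This one-form is thus locally exact on the convex set $\mathcal W\times\mathbb R^d$. It has a global primitive $z$, which locally differs from (19) by a constant. In particular, for $(w,\theta)$ near any given point and for small $\vartheta$,
$$
z(T_\vartheta w,\theta)=z(w,\theta+\vartheta). \tag{20}
$$

*Step 3: the linear equation.* Set $\Xi=\partial_\omega z-\Phi z-\Gamma e_w$. By (18), $z(w,\cdot)-Y_w$ does not depend on $w$. By (17) and (18), neither does $(\partial_\omega-\Phi)Y_w-\Gamma e_w$. Hence $\Xi$ does not depend on $w$. Using (5) and (20), we obtain
$$
\Xi(w,\theta+\vartheta)=\Xi(T_\vartheta w,\theta)=\Xi(w,\theta)
$$
for small $\vartheta$. So $\Xi$ is constant. Since $\mathbb R^{n_z}=\operatorname{im}\Phi\oplus\ker\Phi$, we may add a constant to $z$ so that $\Xi\in\ker\Phi$.

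For $m\in2\pi\mathbb Z^d$, the difference $z(w,\theta+m)-z(w,\theta)$ has zero differential. It is therefore a constant, additive in $m$, and so equals $Lm$ for a linear map $L$. Comparing $\Xi$ at $\theta$ and at $\theta+m$ gives $\Phi L=0$.

Thus $\tilde z=z-L\theta$ is periodic and satisfies
$$
(\partial_\omega-\Phi)\tilde z=\Gamma e_w+\Xi-L\omega .
$$
Average the $\ker\Phi$ component and use $\Gamma_0\hat e_w(0)=0$. This gives $\Xi=L\omega$ and proves i).

Conversely, i) gives $(\partial_\omega-i\sigma_j)\tilde z_j=\Gamma_je_w$. Taking the Fourier coefficient at $k_j$ gives (7).

*Step 4: the primitive is a function of the state.* Let $\bar w$ be regular. The map $E(w)=X_w(\bar\theta)$ has constant rank near $\bar w$. By the rank theorem, $E$ is a submersion with connected fibers from a neighborhood of $\bar w$ onto a submanifold $\mathcal M\subset\mathbb R^N$.

The smooth function $z(\cdot,\bar\theta)$ has differential $\mathcal P_w(\bar\theta)\,dE$, so it is constant on these fibers. Hence $z(w,\bar\theta)=Z(E(w))$ for a smooth $Z$ on $\mathcal M$. By (5) and (20),
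$$
X_w(\theta)\in\mathcal M,\qquad z(w,\theta)=Z(X_w(\theta))
$$
for all $(w,\theta)$ near $(\bar w,\bar\theta)$. Differentiating along $\omega$ and using (14) gives
$$
\mathcal F(X,\nu)\in T_X\mathcal M,\qquad dZ(X)\mathcal F(X,\nu)=\Phi Z(X)+\Gamma\mathcal H(X,\nu)+L\omega \tag{21}
$$
at every point $(X,\nu)=(E(w),w(\bar\theta))$ with $w$ near $\bar w$.

These points fill a neighborhood in $\mathcal M\times\mathbb R^q$. To see this, take $a=\beta\nu$, where $0\le\beta\le1$, $\beta(\bar\theta)=1$, and the support of $\beta$ shrinks to $\bar\theta$. Then $a(\bar\theta)=\nu$, while $\delta_aX(\bar\theta)\to0$ by (6) and dominated convergence. The derivative of $w\mapsto(E(w),w(\bar\theta))$ has finite-dimensional, hence closed, range. That range therefore contains $\{0\}\times\mathbb R^q$. It also projects onto the tangent space of $\mathcal M$. The map is thus a submersion, and (21) holds on a neighborhood.

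*Step 5: the function belongs to the regulator.* By (1), $\partial\mathcal F/\partial\nu_1=\operatorname{col}(I_n,0)$ and $\partial\mathcal H/\partial\nu_1=0$. Differentiating (21) in $\nu_1$ shows that the fields $\partial/\partial x_l$ are tangent to $\mathcal M$ and annihilate $Z$. Locally, $\mathcal M$ is therefore the product of an open subset of $\mathbb R^n$ and a submanifold $\mathcal N$, and $Z(x,\xi)=\zeta(\xi)$. This gives (15) and (16).

By (16), the fields $\phi(\cdot,g(x,\nu_2))$ on $\mathcal N$ are $\zeta$-related to the fields $\Phi z+\Gamma e+L\omega$. By the rank condition on $h$, the value $e$ ranges over an open set. Linear combinations and brackets of related fields are related. Hence $\operatorname{im}d\zeta$ contains $\operatorname{im}(\Phi^l\Gamma)$ for every $l\ge0$. Since $(\Phi,\Gamma)$ is controllable, $\zeta$ is a submersion. This proves ii).

Regular waveforms exist by Lemma 4, so $n_c\ge\dim\mathcal N\ge n_z$. Fixing $\xi$ in (16) expresses $\Gamma e$ as a smooth function of $y$. Finally, brackets of fields tangent to $\mathcal N$ are tangent to $\mathcal N$, so accessibility forces $\dim\mathcal N=n_c$. This proves iii). ∎

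For analytic, globally convergent loops, the local conclusion extends to the whole state space.

**Corollary 1.** *In addition to the hypotheses of Theorem 1, let $f,g,h,\phi,\kappa$ be real analytic and let the regulator be accessible. Suppose that, for each $w\in\mathcal W$, every closed-loop solution converges to the steady state. Then there is an analytic submersion $\zeta:\mathbb R^{n_c}\to\mathbb R^{n_z}$ such that*
$$
d\zeta(\xi)\,\phi(\xi,g(x,\nu_2))=\Phi\zeta(\xi)+\Gamma h(x,\nu_2)\qquad\text{for all }\xi,x,\nu_2. \tag{22}
$$

*Proof.* Fix a regular $\bar w$. Let $X(t)=(x(t),\xi(t))$ be the solution with $X(0)=X$ and $\theta(0)=0$, and let $e(t)$ be its error. Define
$$
Z_\infty(X)=z(\bar w,0)-\int_0^\infty e^{-\Phi t}\,\Gamma\big(e(t)-e_{\bar w}(\omega t)\big)\,dt .
$$
The closed loop extends holomorphically in $X$ near the steady state. By (4), complex solutions in a thin tube around it converge to it exponentially and uniformly. Every real solution enters this tube in finite time, and finite-time flows are analytic in $X$. The integral therefore converges uniformly on a complex neighborhood of each real $X$. Thus $Z_\infty$ is analytic on $\mathbb R^N$.

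By compactness, finitely many phase neighborhoods from Theorem 1 ii), together with their $2\pi\mathbb Z^d$-translates, cover $\mathbb R^d$. We can use one ball $\mathcal U$ about $\bar w$ for all of them. By accessibility, $\rho(\bar w)=N$. The points $(\theta,X_w(\theta))$ with $w\in\mathcal U$ therefore cover a tube around the steady state. On this tube, the local functions $\zeta$ agree wherever their phase neighborhoods overlap, because each equals $z(w,\theta)$.

For $X$ near $X_{\bar w}(0)$, the solution stays in an arbitrarily thin tube. Evaluating the local functions along it gives one signal $z^\circ(t)$. By (16), $\dot z^\circ=\Phi z^\circ+\Gamma e+L\omega$. Moreover, $z^\circ(t)-z(\bar w,\omega t)\to0$. Variation of constants then gives $z^\circ(0)=Z_\infty(X)$.

So $Z_\infty$ coincides with the local function $Z$ near $X_{\bar w}(0)$. By analytic continuation, $Z_\infty$ is independent of $x$ and satisfies the identity in (21) everywhere. It is bounded along the steady state, so averaging the $\ker\Phi$ component gives $L\omega=0$. The bracket argument of Step 5 shows that it is a submersion at every point. ∎

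**Remark 1.** Identity (22) does not involve $f$. Under the hypotheses of Corollary 1, robustness to arbitrarily small waveform distortions therefore implies much more. The lines are cancelled for every plant with the same output maps, along every solution on which $\xi$ stays bounded. Indeed, (22) shows that $\int_0^Te^{-i\sigma_jt}\Gamma_je(t)\,dt$ is then bounded in $T$.

### C. Classification of Robust Spectral Identities

We now drop the requirement (7) and ask what an arbitrary regulator can enforce. Set
$$
\mathcal S(w)=\big(\hat e_w(k_0),\dots,\hat e_w(k_s)\big)\in\mathbb V:=\mathbb R^p\times(\mathbb C^p)^s,
$$
and regard $\mathbb V$ as a real vector space.

**Theorem 2.** *Under Assumptions 1 and 2, each point of an open dense subset of $\mathcal W$ lies in a ball $\mathcal U$ on which $\mathcal S$ is a submersion onto an open subset of*
$$
(c+V_0)\times V_1\times\dots\times V_s. \tag{23}
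$$
*Here $c\in\mathbb R^p$, $V_0$ is a real subspace of $\mathbb R^p$, and $V_1,\dots,V_s$ are complex subspaces of $\mathbb C^p$. Theorem 1 applies on $\mathcal U$ to the error $e-c$, with $\ker\Gamma_j=V_j$. In particular, the real codimension of (23) is at most $n_c$.*

*Proof.* As in Lemma 4, the rank of $d\mathcal S$ is locally constant on an open dense set. Let $\mathcal U$ be a ball on which it equals $m$. By (11),
$$
\delta_a\mathcal S=\int_{\mathbb T^d}\mathcal G_w(\theta)a(\theta)\,d\theta,
$$
where $\mathcal G_w(\theta):\mathbb R^q\to\mathbb V$ stacks the matrices $e^{-ik_j\cdot\theta}R^{k_j}(\theta)$. A real functional annihilates all these integrals exactly when it annihilates every $\mathcal G_w(\theta)$. Hence
$$
V(w):=\operatorname{im}d\mathcal S(w)=\sum_{\theta}\operatorname{im}\mathcal G_w(\theta).
$$

We first show that $V(w)$ is constant on $\mathcal U$. This is clear if $m=0$. Otherwise, fix $w$ and choose a basis $\mathcal G_w(\theta_l)\nu^l$, $l=1,\dots,m$, of $V(w)$. For $w'$ near $w$, the vectors $\mathcal G_{w'}(\theta_l)\nu^l$ form a basis of $V(w')$. Thus, for fixed $\theta$ and $\nu$,
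$$
\mathcal G_{w'}(\theta)\nu=\sum_{l=1}^m\mu_l(w')\,\mathcal G_{w'}(\theta_l)\nu^l
$$
with smooth real coefficients $\mu_l$. Differentiate at $w'=w$ and apply the quotient map $\Pi:\mathbb V\to\mathbb V/V(w)$. The terms containing $\delta_a\mu_l$ disappear, leaving
$$
\Pi\,\delta_a\mathcal G(\theta)\nu=\sum_{l=1}^m\mu_l(w)\,\Pi\,\delta_a\mathcal G(\theta_l)\nu^l .
$$
By (12), the left side is bounded by $K|a|_\theta$ and the right side by $K\max_l|a|_{\theta_l}$. Lemma 3 gives $\Pi\,\delta_a\mathcal G(\theta)=0$ for every $\theta$ outside the orbits of the $\theta_l$.

Such $\theta$ are dense, so by continuity the identity also holds at each $\theta_l$. The derivatives of the basis vectors thus lie in $V(w)$. Hence the map $w\mapsto V(w)$ into the Grassmannian has zero derivative, and $V(w)=V$ is constant. It follows that $\mathcal S$ is a submersion from $\mathcal U$ onto an open subset of an affine space $\mathcal A$ with direction $V$.

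Next, let $U_\vartheta$ multiply the $j$th component of $\mathbb V$ by $e^{ik_j\cdot\vartheta}$. By (5), $\mathcal S(T_\vartheta w)=U_\vartheta\mathcal S(w)$ locally. For small $\vartheta$, $U_\vartheta$ therefore maps an open subset of $\mathcal A$ into $\mathcal A$, and so preserves $\mathcal A$. By the group property, it preserves $\mathcal A$ and $V$ for all $\vartheta$.

Averaging over $\vartheta$ shows that $\mathcal A$ contains a point $(c,0,\dots,0)$. It also shows that $(\eta_0,0,\dots,0)\in V$ whenever $\eta\in V$. For $j\ge1$ and $\mu\in\mathbb C$, the vector
$$
\int_{\mathbb T^d}2\operatorname{Re}\big(\mu e^{-ik_j\cdot\vartheta}\big)\,U_\vartheta\eta\;d\vartheta
$$
belongs to $V$. Its $j$th component is $\mu\eta_j$, and its other components vanish. Hence $V=V_0\times\dots\times V_s$, with $V_j$ complex for $j\ge1$. This proves (23), and the remaining claims follow from Theorem 1. ∎

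For scalar $e$, Theorem 2 says that near a generic plant each nonzero frequency is either cancelled or locally free, independently of the other selected frequencies. For example, no regulator of the class considered can robustly hold $|\hat e(k_1)|$ at a positive value. Nor can it robustly fix the ratio of two nonzero harmonics.

**Corollary 2.** *Under Assumptions 1 and 2, for all $w$ in a dense $G_\delta$ subset of $\mathcal W$, at most $n_c$ pairs $(l,k)\in\{1,\dots,p\}\times\mathbb Z^d$ satisfy $\hat e_{w,l}(k)=0$. For these $w$, the spectrum of each error component is dense in $\mathbb R$.*

*Proof.* Let $J$ be a finite set of pairs, symmetric under $k\mapsto-k$, with $|J|>n_c$. The set of $w$ for which all the corresponding coefficients vanish is closed. If it contained a ball, Theorem 1 would apply there with $n_z=|J|>n_c$, which is impossible. There are countably many such $J$, so Baire's theorem proves the first claim. The second follows because $\{k\cdot\omega:k\in\mathbb Z^d\}$ is dense in $\mathbb R$ and only finitely many of its points are removed. ∎

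**Remark 2.** The residual energy bound in [1, Theorem 1] requires the uncancelled frequencies to stay away from zero. By Corollary 2, no regulator (2) satisfying Assumption 2 can secure this robustly. A bound without a gap follows from Parseval's identity on the torus. If (7) holds with all $\Gamma_j=I_p$, then
$$
\lim_{T\to\infty}\frac1T\int_0^T\|e_w(\omega t)\|^2dt\le\frac{\|\nabla_\theta e_w\|_{L^2}^2}{\min\{\|k\|^2:k\ne\pm k_0,\dots,\pm k_s\}}.
$$

**Remark 3.** The results relate to earlier work as follows.

i) *Linear theory.* Theorem 1 has the two conclusions of Francis and Wonham [2]: readability of the error and a reduplicated linear model driven by it. Neither the plant nor the regulator is assumed linear, and the exosignal need not be small.

ii) *Nonlinear necessity.* The results in [5]–[7] describe the internal model on the zero-error set. Identity (16) determines its dynamics for an open set of error values, and the steady-state error need not vanish. No relative degree or minimum-phase condition is used.

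iii) *Frequency-selective designs.* The works [1], [4], [8]–[10] show that linear oscillators suffice. The regulator of [1] has exactly $p(2s+1)$ states. Whenever its loop satisfies Assumptions 1 and 2 and the embedded frequencies are of the form $k_j\cdot\omega$, Theorem 1 shows that no robust regulator in our class has fewer.

## IV. Examples

Both examples have $p=1$, and the specification is $\hat e_w(0)=0$. Thus $\Phi=0$ and $\Gamma=1$.

### A. The Manifold and the Bias Are Needed

Identify $\mathbb R^2$ with $\mathbb C$, and consider the phase-locked loop
$$
\dot x=-x+\operatorname{Im}(w_2\bar u)+w_1,\qquad y=e=x,
$$
$$
\dot\xi=i(\omega_1+|\xi|^2e)\xi+(1-|\xi|^2)\xi,\qquad u=\xi .
$$
The nominal waveform is $w_1=0$, $w_2=e^{i\theta_1}$. With $\xi=\varrho e^{i\varphi}$, the regulator reads
$$
\dot\varrho=\varrho(1-\varrho^2),\qquad\dot\varphi=\omega_1+\varrho^2e .
$$
The nominal steady state is $x=0$, $\varrho=1$, $\varphi=\theta_1$. In the variables $(x,\varrho,\varphi-\theta_1)$, its characteristic polynomial is $(\lambda+2)(\lambda^2+\lambda+1)$, so Assumption 2 holds.

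For nearby waveforms, the steady state has $\varrho=1$ and bounded $\varphi-\theta_1$. Hence $\hat e_w(0)=0$ robustly. Theorem 1 holds with $\mathcal N$ an arc of the unit circle, $\zeta=\varphi$ and $L\omega=\omega_1$.

In any identity of the form (16), the coefficient of $e$ forces $\varrho^2\partial_\varphi\zeta=1$. On the circle, the bias must then equal $\omega_1\ne0$. If (16) held on an open set, the remaining terms would make
$$
\omega_1\varrho^{-2}+\varrho(1-\varrho^2)\,\partial_\varrho\zeta
$$
constant. Differentiating in $\varphi$ gives $(1-\varrho^2)\varrho^{-2}=0$, which is false off the circle.

### B. Periodic Exosignals Do Not Force the Model

Let $d=1$ and $\omega=1$, and take
$$
\dot x=-x+u+w_1,\qquad e=x,\qquad y=(e,w_2),\qquad w_2=(y_1,y_2,y_3).
$$
Let $\beta$ be smooth, zero on $(-\infty,\frac12]$ and positive elsewhere. Let $\gamma$ be smooth, zero on $(-\infty,-\frac12]$ and one on $[\frac12,\infty)$. The regulator is
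$$
\begin{aligned}
\dot\xi_1&=y_1-\xi_1, & \dot\xi_2&=\beta(-\xi_1)(y_2-\xi_2),\\
\dot\xi_3&=\beta(\xi_1)(y_3-\xi_3), & \dot\xi_4&=e+\xi_2\xi_3\,\gamma'(\xi_1)(y_1-\xi_1),
\end{aligned}
$$
with $u=-\xi_4$.

Nominally, $y_1=\cos\theta-\sin\theta$ and the other entries of $w$ vanish. Then $\xi_1=\cos\theta$ and the other states vanish. The variational equation splits into three exponentially stable scalar equations and a block with characteristic polynomial $\lambda^2+\lambda+1$. So Assumption 2 holds.

For nearby waveforms, $\xi_1$ is $C^1$-close to $\cos\theta$. The set $\{\xi_1\ge-\frac12\}$ is then an arc on which $\xi_2\equiv\xi_2(0)$. Likewise, $\{\xi_1\le\frac12\}$ is an arc on which $\xi_3\equiv\xi_3(\pi)$. Therefore
$$
e=\frac{d}{d\theta}\big[\xi_4-\xi_2(0)\,\xi_3(\pi)\,\gamma(\xi_1)\big], \tag{24}
$$
and $\hat e_w(0)=0$ robustly.

Suppose that (14) and (15) held near some smooth $\bar w$ close to the nominal waveform, at both $\bar\theta=0$ and $\bar\theta=\pi$. Let $\bar\xi$ be the corresponding steady state. Choose a smooth periodic $\eta$ with $\eta(0)=0$ and $\eta=1$ on $\frac12\le|\theta|\le\pi$. Keep $\bar\xi_1$ and $\bar\xi_4$, and for small $a,b\in\mathbb R$ set
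$$
\xi_2=\bar\xi_2+a\,\eta(\cdot-\pi),\qquad\xi_3=\bar\xi_3+b\,\eta .
$$
This is the steady state of a waveform near $\bar w$. Indeed, the second and third equations can be solved for $y_2$ and $y_3$, since their factors $\beta$ are positive wherever the added terms vary. The fourth equation then determines $x$, and the plant determines $w_1$.

By (14) and (24),
$$
z(w,\pi)-z(w,0)=\text{const}+(\bar\xi_2(0)+a)(\bar\xi_3(\pi)+b).
$$
However, $\xi(0)$ depends only on $a$, and $\xi(\pi)$ depends only on $b$. By (15), the left side is a function of $b$ minus a function of $a$. This contradicts the term $ab$.

Smooth waveforms are dense, so the conclusion of Theorem 1 holds on no open set of waveforms near the nominal one. Hence $d\ge2$ cannot be dropped.

## V. Conclusion

This paper proved a necessity half of the internal model principle for frequency-selective regulation. In a smooth, exponentially stable loop with at least two independent frequencies, robust cancellation forces error feedback and a linear internal model. The general statement is local and generic, holds on the manifold of steady states, and allows biased integrators. For analytic, globally convergent loops with an accessible regulator, the model is global and unbiased. Near generic plants, no other kind of identity among finitely many error coefficients is robust.

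Several cases remain open. The proofs use exponential stability and exact cancellation, so merely asymptotic stability and approximate cancellation need new arguments. Time-varying, hybrid and infinite-dimensional regulators are not covered, and neither is purely parametric uncertainty. For periodic exosignals, Section IV-B exhibits an additional mechanism, and a full classification remains to be found.

## References

[1] Y. Li, W. Liu, G. Wang, and L. Xie, "Data-driven frequency-selective output regulation of nonlinear systems under almost periodic exosignals," arXiv:2606.12955, 2026.

[2] B. A. Francis and W. M. Wonham, "The internal model principle of control theory," *Automatica*, vol. 12, pp. 457–465, 1976.

[3] E. J. Davison, "The robust control of a servomechanism problem for linear time-invariant multivariable systems," *IEEE Trans. Autom. Control*, vol. 21, pp. 25–34, 1976.

[4] M. Bin, D. Astolfi, and L. Marconi, "About robustness of control systems embedding an internal model," *IEEE Trans. Autom. Control*, vol. 68, pp. 1306–1320, 2023.

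[5] J. S. A. Hepburn and W. M. Wonham, "Error feedback and internal models on differentiable manifolds," *IEEE Trans. Autom. Control*, vol. 29, pp. 397–403, 1984.

[6] C. I. Byrnes and A. Isidori, "Limit sets, zero dynamics, and internal models in the problem of nonlinear output regulation," *IEEE Trans. Autom. Control*, vol. 48, pp. 1712–1723, 2003.

[7] E. D. Sontag, "Adaptation and regulation with signal detection implies internal model," *Syst. Control Lett.*, vol. 50, pp. 119–126, 2003.

[8] M. Bin, D. Astolfi, L. Marconi, and L. Praly, "About robustness of internal model-based control for linear and nonlinear systems," in *Proc. IEEE Conf. Decision and Control*, 2018, pp. 5397–5402.

[9] D. Astolfi, L. Praly, and L. Marconi, "Harmonic internal models for structurally robust periodic output regulation," *Syst. Control Lett.*, 2022.

[10] Z. Hu, C. De Persis, J. W. Simpson-Porco, and P. Tesi, "Data-driven harmonic output regulation of a class of nonlinear systems," *Syst. Control Lett.*, 2025.

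[11] A. N. Livšic, "Homology properties of Y-systems," *Math. Notes*, vol. 10, pp. 758–763, 1971.

[12] J. C. Willems, "Dissipative dynamical systems, Part I: General theory," *Arch. Rational Mech. Anal.*, vol. 45, pp. 321–351, 1972.

[13] R. Abraham, J. E. Marsden, and T. Ratiu, *Manifolds, Tensor Analysis, and Applications*, 2nd ed. Springer, 1988.
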